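\documentclass[12pt]{article}
\usepackage[a4paper,total={6.6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb R}
\def\eps{\varepsilon}
\def\tS{\widetilde\Sigma}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\Si}{\operatorname{Si}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Longest curves and attainable sets of analytic\\ sub-Lorentzian structures in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Real-analytic bracket-generating sub-Lorentzian structures of rank two on three-dimensional manifolds are studied, with no assumption on singularities of the Martinet surface. Every abnormal extremal trajectory consists of finitely many analytic arcs. Hence every longest curve is piecewise analytic and changes its causal type finitely many times. Under a condition of global hyperbolicity type, which always holds locally, the attainable set from a point is subanalytic, the number of arcs of longest curves from this point is locally bounded, and the distance from it is continuous and subanalytic outside a subanalytic set of dimension at most two. Finiteness fails for smooth structures. Both finiteness and subanalyticity of attainable sets fail in dimension four.
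\end{abstract}

\tableofcontents

\section{Introduction}

A sub-Lorentzian structure is a distribution $\Delta\subset TM$ with a Lorentzian metric on it. The basic problems are to find the points attainable from $q_0\in M$ along future directed nonspacelike curves, and the longest curves that lead to them. In Lorentzian geometry a longest curve is smooth and keeps its causal type. In sub-Lorentzian geometry this fails already in dimension three. In the first flat problem on the Martinet distribution, solved by Yu.~L.~Sachkov \cite{Sa}, an optimal trajectory can follow a timelike abnormal curve and then turn onto a lightlike one.

Three-dimensional structures have mostly been treated one normal form at a time. M.~Grochowski described the local attainable sets for contact structures \cite{G1}, for generalized Martinet structures of Hamiltonian type \cite{G2}, and for a class with two singular trajectories \cite{G3}; see also \cite{KS} for nondegenerate control systems. Two earlier theorems need no nondegeneracy assumptions. H.~Sussmann \cite{Su} proved finiteness results for time-optimal trajectories of analytic single-input systems in the plane. With time as a third coordinate, these are three-dimensional systems with a translation symmetry. A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski and L.~Rifford \cite{BFPR} proved that singular curves of analytic bracket-generating distributions in dimension three are semianalytic. A sub-Lorentzian abnormal trajectory, however, may leave the Martinet surface and return to it, a priori infinitely often. In general dimension, F.~Boarotto and M.~Sigalotti \cite{BS} bounded the order of accumulation of switchings for generic systems.

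The aim of this work is to treat all real-analytic bracket-generating structures of rank two in dimension three. We prove the following.
\begin{itemize}
\item Every abnormal trajectory, optimal or not, is a finite concatenation of lightlike arcs and timelike singular arcs. Thus every longest curve is piecewise analytic (Th.~\ref{th:finite}, Cor.~\ref{cor:finite}).
\item The number of corners of lightlike longest curves is locally bounded (Th.~\ref{th:stair}).
\end{itemize}
Further, let $q_0$ satisfy the compactness condition (C) of Subsec.~\ref{ss:problem}, which always holds locally. Then:
\begin{itemize}
\item longest curves from $q_0$ to a compact set have a bounded number of arcs, and the abnormal ones end in a closed subanalytic set $Z$ of dimension at most two (Th.~\ref{th:opt});
\item the attainable set from $q_0$ is subanalytic (Th.~\ref{th:att});
\item the distance from $q_0$ is continuous and subanalytic outside $Z$ (Th.~\ref{th:dist}).
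\end{itemize}

The paper is organized as follows. Section~\ref{sec:SL} fixes the setting. In Sec.~\ref{sec:abn} we replace the dilations of the flat problem by approximate dilations. They yield a Lyapunov function, which drives a Newton--Puiseux process for the extremal. In Sec.~\ref{sec:light} we bound the number of corners by a rescaling argument. In Sec.~\ref{sec:att} we combine these results with \cite{BFPR} to describe optimal trajectories, the attainable set and the distance. Section~\ref{sec:ex} shows that analyticity and dimension three are essential, and Sec.~\ref{sec:concl} contains final remarks.

\section{Sub-Lorentzian geometry}\label{sec:SL}

\subsection{Problem statement}\label{ss:problem}
In Secs.~\ref{sec:SL}--\ref{sec:att}, $M$ is a connected real-analytic manifold of dimension three. The structure is given by an analytic orthonormal frame $X_1,X_2$, where $X_1$ is timelike and future directed. The distribution $\Delta=\operatorname{span}(X_1,X_2)$ is bracket generating, so it has no integral surfaces. In terms of the lightlike fields $Y_1=X_1+X_2$, $Y_2=X_1-X_2$, the problem reads
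\begin{gather}
\dot q=u_1Y_1+u_2Y_2,\qquad u_1,u_2\ge0,\quad u_1+u_2=1,\label{sys}\\
q(0)=q_0,\qquad q(t_1)=q_1,\qquad l=2\int_0^{t_1}\sqrt{u_1u_2}\,dt\to\max,\notag
\end{gather}
with free duration $t_1$. Solutions of \eqref{sys} are called trajectories. We write $J^+(q_0)$ for the attainable set and $d(q_1)$ for the supremum of $l$, with $d=0$ outside $J^+(q_0)$.

In Sec.~\ref{sec:att} we use the following form of global hyperbolicity.
\begin{itemize}
\item[(C)] For any compact $K\subset M$, the trajectories from $q_0$ to points of $K$ lie in a common compact set and have bounded durations.
\end{itemize}
This condition holds in both problems of \cite{Sa}. It also holds for any $q_0$ if $M$ is replaced by a suitable small box in the coordinates \eqref{coord} below. Trajectories depend continuously on controls in the weak topology, and $l$ is weakly upper semicontinuous. So (C) implies that $J^+(q_0)$ is closed, that optimal trajectories to its points exist, and that $d$ is upper semicontinuous. It also excludes closed trajectories in $J^+(q_0)$.

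\subsection{Extremals}
Let $h_i(\lambda)=\langle\lambda,Y_i\rangle$, $\lambda\in T^*M$. By the Pontryagin maximum principle \cite[Ch.~12]{AS}, an optimal trajectory is the projection of a solution of $\dot\lambda=u_1\vec h_1+u_2\vec h_2$ of one of two kinds.
\begin{itemize}
\item \emph{Normal extremals}: $h_1,h_2<0$, $h_1h_2=1$, $u_1h_1=u_2h_2=-\sqrt{u_1u_2}$. In arclength parametrization they follow the Hamiltonian flow of $-h_1h_2/2$. Their projections are analytic and timelike.
\item \emph{Abnormal extremals}: $\lambda\neq0$, $h_1,h_2\le0$, $u_1h_1=u_2h_2=0$.
\end{itemize}
A trajectory is called abnormal if it has an abnormal lift. By the geometric form of the maximum principle, any trajectory from $q_0$ to $\partial J^+(q_0)$ is abnormal.

Multiplication of the $Y_i$ by positive functions only reparametrizes abnormal extremals. Up to such factors, any point is the origin of analytic coordinates in which
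\begin{equation}\label{coord}
Y_1=\partial_x,\qquad Y_2=\partial_y+f(x,y,z)\partial_z,\qquad f(0,y,z)\equiv0,\qquad f(x,y,0)\not\equiv0.
\end{equation}
Indeed, take for $x$ a first integral of $Y_2$, and for $y,z$ first integrals of $Y_1$ that rectify $Y_2$ on $\{x=0\}$. The last property holds since $\{z=0\}$ is not an integral surface. In these coordinates trajectories are the horizontal lifts of \emph{monotone} plane curves, i.e., curves along which $x$ and $y$ do not decrease. For $\lambda=(p_x,p_y,p_z)$ we have
\begin{equation}\label{ham}
h_1=p_x,\qquad h_2=p_y+fp_z,\qquad (\dot p_x,\dot p_y,\dot p_z)=-u_2p_z(f_x,f_y,f_z).
\end{equation}

The Martinet surface $\Sigma$ is the set where $[Y_1,Y_2]\in\Delta$; locally $\Sigma=\{f_x=0\}$. Let $S^*M$ be the bundle of nonzero covectors modulo positive factors. Denote by $\tS\subset S^*M$ the double cover of $\Sigma$ formed by the annihilators of $\Delta$. By \eqref{ham}, an abnormal extremal lies in $\tS$ on any interval where its projection is timelike. Conversely, both lifts to $\tS$ of a trajectory contained in $\Sigma$ are abnormal extremals.

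A \emph{lightlike arc} is an integral curve of $Y_1$ or $Y_2$ on a compact interval. A \emph{staircase} is a finite concatenation of lightlike arcs in which the two fields alternate. A \emph{singular arc} is a trajectory in $\Sigma$ that has a compact semianalytic image and is analytic and timelike between its endpoints.

\subsection{Results from analytic geometry}
We use the standard properties of subanalytic sets \cite{BM,DD} and the following two results.
\begin{itemize}
\item[(A)] \cite[Th.~1.1]{BFPR} Fix a complete Riemannian metric on $M$, a point $q\in\Sigma$ and $R>0$. The horizontal curves in $\Sigma$ that start at $q$ and have length at most $R$ fill a compact semianalytic set of dimension at most one.
\item[(B)] \cite[Lemma~4.12]{DD} A convergent power series $F(x,y,\tau)$, $\tau\in\R^n$, is a finite sum $\sum c_{kl}(\tau)x^ky^lU_{kl}(x,y,\tau)$ with $c_{kl}$, $U_{kl}$ convergent and $U_{kl}(0)=1$.
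\end{itemize}

\section{Abnormal extremal trajectories}\label{sec:abn}

\begin{theorem}\label{th:finite}
Any abnormal trajectory $q(t)$, $t\in[0,t_1]$, is a concatenation of finitely many lightlike arcs and singular arcs.
\end{theorem}

\begin{corollary}\label{cor:finite}
Any optimal trajectory is either analytic and timelike, or a finite concatenation of lightlike arcs and singular arcs. In particular, it changes its causal type finitely many times.
\end{corollary}

Time reversal, together with a change of sign of $Y_1,Y_2,\lambda$, preserves abnormal extremals. So by compactness of $[0,t_1]$ it suffices to prove that an abnormal trajectory starting at the origin of coordinates \eqref{coord} \emph{begins with an arc}. This occupies the rest of the section.

\subsection{Reduced Hamiltonian system}
If $p_z\equiv0$, then $p_x,p_y$ are constants, not both zero, and $q(\cdot)$ is a lightlike arc. The claim is also clear if $x$ or $y$ vanishes on an initial interval. So let $x(t),y(t)>0$ for $t>0$. Changing the sign of $z$ if necessary, assume that $p_z>0$.

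Put $P=-p_x/p_z\ge0$, $E=-p_y/p_z$, and take $y$ as the independent variable. Then $z,P,E$ are Lipschitz functions of $y$. The function $x(y)$ is nondecreasing, and we take it right continuous. By \eqref{ham},
\begin{equation}\label{red}
z'=E=f,\qquad E'=f_y+f_zE,\qquad P'=f_x+f_zP,
\end{equation}
and $x$ is locally constant on $\{P>0\}$. Since $x(0)=0$ and $x(y)>0$ for $y>0$, zeros of $P$ accumulate at $0$. All estimates below are for small $y>0$.

Write $f(x,y,0)=y^m(f_0(x)+O(y))$ with $f_0\not\equiv0$, and let $k\ge1$ be the order of $f_0$ at $0$.

\begin{lemma}\label{lem:first}
We have $x=O(y^{1/k})$ and $E,P=O(y^{m+1})$.
\end{lemma}
\begin{proof}
Gronwall's inequality gives $z,P=O(y^{m+1})$. Hence $E=y^mf_0(x)+O(y^{m+1})$ and $E'=mE/y+O(y^m)$. Thus $E/y^m$ has a bounded derivative and tends to $0$. So $E/y^m$ and $f_0(x)$ are $O(y)$.
\end{proof}

\subsection{Reference series and critical values}
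All Puiseux series below are convergent, and $\ord$ denotes the leading exponent. The function $y^{-m}f(x,y,y^ms)$ is analytic and equals $f_0(x)$ for $y=s=0$. By the Weierstrass theorem, for small complex $x$, $y$, $z/y^m$,
$$
f_x=y^m\cdot(\text{unit})\cdot\prod_{j=1}^{k-1}(x-r_j(y,z)).
$$
Add $r_0=0$, and call $f_j(y,z)=f(r_j,y,z)$, $0\le j<k$, the critical values. Along a segment in the $z$-plane the $r_j$ can be chosen continuous and piecewise analytic, and then $df_j/dz=f_z$. Therefore, after a renumbering,
\begin{equation}\label{lip}
|f_j(y,z)-f_j(y,\tilde z)|\le C|z-\tilde z|.
\end{equation}

A \emph{reference series} is a real Puiseux series $\zeta(y)=o(y^{m+1})$. Given one, put
$$
w=z-\zeta,\qquad e=w'=E-\zeta',\qquad G(x,y)=f(x,y,\zeta(y))-\zeta'(y).
$$
From now on $r_j$ stands for the Puiseux series $r_j(y,\zeta(y))$, and
$$c_j=G(r_j,y)=f_j(y,\zeta)-\zeta'=o(y^m).$$
Along the extremal, \eqref{red} gives
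\begin{equation}\label{lin}
e=G+O(w),\qquad e'=G_y+O(|w|+|e|),\qquad P'=G_x+O(|w|+P).
\end{equation}
We measure the quality of $\zeta$ by
$$
I(y)=\int_0^y\Big(|e(s)|+\frac{x(s)P(s)}s\Big)ds,\qquad \beta(\zeta)=\sup\{b\mid I=O(y^{b+1})\}.
$$
Notice that $|w|\le I$, and that $\beta(\zeta)>m$ by Lemma~\ref{lem:first}.

For $x>0$ define the locally Lipschitz function $\varphi=\sgn(G_x)\min_j|x-r_j|$, and let $V=\varphi G_x\ge0$. If $r_j$ is a point nearest to $x$, then
\begin{equation}\label{vir}
|\varphi|\le x,\qquad |y\varphi_y|\le C_0x,\qquad |G-c_j|\le C_0V,
\end{equation}
where $C_0\ge1$ depends only on $\zeta$. The first inequality holds since $r_0=0$. The second follows from $|r_j|\le2x$ and $yr_j'=O(r_j)$. For the third, integrate $G_x$ over the segment from $x$ to $r_j$, where each factor $x-r_i$ at most doubles in modulus.

\subsection{Approximate dilations}
The next lemma provides a vector field for which $G$ behaves like a homogeneous function. It is obtained by interpolation between roots, a device that goes back to H.~Whitney.

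\begin{lemma}\label{lem:dil}
Let $\delta>0$, and let $T\ge1$ be an integer. For small $y$ and $0<x\le y^{1/(2k)}$ there is a locally Lipschitz function $\Lambda(x,y)$ with the following properties.
\begin{itemize}
\item[$(1)$] $x/(4k)\le\Lambda\le Cx$ and $y\Lambda_y\le\Lambda/4$.
\item[$(2)$] Let $W=y\partial_y+\Lambda\partial_x$, and let $F$ be $G$ or one of the functions $G-\Re c_j$. Then $WF=a_FF$ with $a_F$ bounded, and
$$
\Big|\min(a_F,T)-\min\Big(\frac{\log|F|}{\log y},T\Big)\Big|\le\delta.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Each $F$ equals $y^m\cdot(\text{unit})\cdot\prod(x-\rho)$, with $k$ complex Puiseux roots $\rho$ tending to $0$. Let $\mathcal R$ consist of $0$ and the real parts of all these roots. Fix a small $\eps$ such that $1/\eps$ is an integer. Take as nodes the series $r$ and $r\pm y^{i\eps}$, where $r\in\mathcal R$, $1\le i\le T/\eps$. Add finitely many further nodes $y^{i\eps}$ so that the orders of successive positive nodes differ by at most $\eps$. Put $\Lambda=ys'$ at each node $x=s(y)$, and let $\Lambda$ be affine in $x$ between successive nodes.

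Let $x$ lie between successive nodes $s<\tilde s$, and let $r\in\mathcal R$. The differences $s-r$ and $\tilde s-r$ do not have opposite signs. Hence $\Lambda-yr'=\theta_r(x-r)$, where, up to $o(1)$, $\theta_r$ is a convex combination of the orders of those differences that are nonzero. So $\theta_r$ is bounded and positive. If $|x-r|=y^t$, the choice of nodes gives
\begin{equation}\label{theta}
|\min(\theta_r,T)-\min(t,T)|\le\eps+o(1).
\end{equation}
The case $r=0$ proves the bounds for $\Lambda$.

Further, $\Lambda=ys'+\sigma(y)(x-s)$, where $0\le s\le x$ and $\sigma$ is a Puiseux series with limit $\sigma_0=\ord(\tilde s-s)\ge\ord\tilde s$. If $s=0$, then $y\Lambda_y=o(x)$. Otherwise
$$
y\Lambda_y=(\ord s-\sigma_0)\,ys'+o(x)\le\eps\Lambda+o(x).
$$
This proves (1).

For a root $\rho=r+ib$ with $b\ne0$ we have
$$
W\log|x-\rho|=\frac{\theta_r(x-r)^2+(\ord b+o(1))b^2}{(x-r)^2+b^2},\qquad
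\frac{\log|x-\rho|}{\log y}=\min(t,\ord b)+o(1).
$$
Either $|t-\ord b|\le\eps$, or one of the two weights in the first formula is $o(1)$. In both cases \eqref{theta} shows that these two quantities, truncated at $T$, differ by at most $2\eps+o(1)$. For $b=0$ this is \eqref{theta} itself. Sum over the roots. All terms are positive, the factor $y^m$ contributes $m$ to both sums, and the unit contributes $o(1)$. Thus (2) holds if $2k\eps<\delta$. At zeros of $F$ we have $WF=0$, and we put $a_F=T$.
\end{proof}

\subsection{Lyapunov function}
Put $\eta=1/(64kC_0)$; this number does not depend on $\delta$ or $T$. Let $\Theta=\Lambda-\eta\varphi$. By \eqref{vir} and Lemma~\ref{lem:dil}, $\Theta$ is comparable to $x$, and $y\Theta_y-\Theta\le-\Theta/2$. By Lemma~\ref{lem:first}, the functions
$$
D=\Theta P/y\ge0,\qquad H=e+D
$$
are defined along the extremal.

Although $x(y)$ may jump, $\Theta P$ is locally Lipschitz in $y$, since $P$ vanishes between any two values of $y$ at which $x$ differs. Also $(\Theta P)'=\Theta_yP+\Theta P'$ almost everywhere: on $\{P>0\}$ the function $x$ is locally constant, and almost everywhere on $\{P=0\}$ both sides vanish. So \eqref{lin} yields
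$$
yH'=yG_y+\Theta G_x+(y\Theta_y-\Theta)P/y+O(|w|+y|e|+yD),
$$
whence
\begin{equation}\label{energy}
yH'\le WG-\eta V-D/3+C(|w|+y|H|).
\end{equation}
In particular, $yH'\le C(|e|+|w|+D)$. Comparing $H(y)$ with its mean values on $[y/2,y]$ and on $[y,2y]$, we get
\begin{equation}\label{point}
|H(y)|\le CI(2y)/y.
\end{equation}

\subsection{Newton--Puiseux process}

\begin{lemma}\label{lem:step}
Let $\beta=\beta(\zeta)<\infty$. Then some $c_j$ has leading term $\gamma y^\beta$ with real $\gamma\ne0$ such that the series $\zeta^+=\zeta+\gamma y^{\beta+1}/(\beta+1)$ satisfies $\beta(\zeta^+)>\beta$.
\end{lemma}
\begin{proof}
Take $T>\beta+1$. Choose $\delta<1/8$ so that $6C_0\delta\le\eta$ and no $c_j$ has an exponent in $[\beta-2\delta,\beta+2\delta]$ other than $\beta$. Let $\Gamma\subset\mathbb C$ consist of $0$ and of the limits of $c_j/y^\beta$ with $\ord c_j\ge\beta$. By \eqref{point}, $H=O(y^{b})$ for any $b<\beta$. Also $w=O(y^{\beta+1/2})$ and $G=H-D+O(w)$. We claim that along the extremal
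\begin{equation}\label{claim}
\begin{split}
&WG-\beta G\le(\beta+1/6)D+\eta V/2+Cy^{\beta+\delta},\\
&\dist(G,y^\beta\Gamma)\le C(D+V+y^{\beta+\delta}).
\end{split}
\end{equation}

1) Let $|G|>y^{\beta-\delta}$. Then $G=-(1+o(1))D$. Both estimates follow, since $a_G\ge-\delta$ and $0\in\Gamma$.

2) Let $|G|\le y^{\beta-\delta}$, and let $r_j$ be nearest to $x$. If $\ord c_j\ge\beta$, put $c=\Re c_j$. Otherwise $G=o(c_j)$, and we put $c=0$. In both cases $F=G-c$ satisfies $|F|\le|G-c_j|\le C_0V$, and the second estimate follows. Moreover, $|F|\le2y^{\beta-\delta}$ and
$$
WG-\beta G=(a_F-\beta)F+O(y^{\beta+\delta}).
$$
Either $|F|\le y^{\beta+\delta}$, or $|a_F-\beta|\le3\delta$ by Lemma~\ref{lem:dil}. This proves \eqref{claim}.

Put $\chi=H/y^\beta$ and $\bar D=D/y^\beta$. By \eqref{energy} and \eqref{claim}, there is $\eps\in(0,\delta)$ such that
\begin{equation}\label{chi}
y\chi'\le-\eps\big(\bar D+\dist(\chi,\Gamma)\big)+Cy^\delta.
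\end{equation}
So $\chi-Cy^\delta/\delta$ is nonincreasing, and $\chi$ has a limit $\gamma\in(-\infty,+\infty]$ as $y\to0$. If $\gamma=+\infty$, then \eqref{chi} gives $\chi\ge cy^{-\eps/2}$ with $c>0$, contrary to the bound for $H$. Thus $\gamma$ is finite. Since $dy/y$ is not integrable at $0$, we have $\gamma\in\Gamma$.

The function $\psi=\gamma-\chi$ satisfies $\psi\ge-Cy^\delta$ and
$$
y(y^{-\eps/2}\psi)'\ge\frac\eps2\,y^{-\eps/2}(\bar D+|\psi|)-Cy^{\delta-\eps/2}.
$$
Hence $y^{-1-\eps/2}(\bar D+|\psi|)$ is integrable at $0$, and
$$
\int_0^y(|e-\gamma s^\beta|+D)\,ds=O(y^{\beta+1+\eps/2}).
$$
By the definition of $\beta$ we have $\gamma\neq0$, and the lemma follows.
\end{proof}

We terminate the process by a differential version of the Tschirnhaus transformation.

\begin{lemma}\label{lem:inf}
There is a reference series with $\beta(\zeta)=\infty$.
\end{lemma}
\begin{proof}
Suppose not. Among the pairs $(\zeta,b)$ with $m\le b<\beta(\zeta)$, consider those for which the number $\mu$ of indices $j$ with $\ord c_j>b$ is minimal. Take such a pair, and take $\beta,\gamma,\zeta^+$ from Lemma~\ref{lem:step}. By \eqref{lip}, the passage from $\zeta$ to $\zeta^+$ replaces $c_j$ by $c_j-\gamma y^\beta+O(y^{\beta+1})$. So the number corresponding to $(\zeta^+,\beta)$ is the number of $c_j$ with leading term $\gamma y^\beta$. It lies between $1$ and $\mu$, hence equals $\mu$. Therefore, \emph{for any minimal pair, the $\mu$ series $c_j$ of order greater than $b$ have the same leading term $\gamma y^\beta$, and their sum is nonzero}.

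Write $y=s^n$ so that $\zeta$, $y^\beta$ and all $c_j$ are holomorphic in $s$. Let $z=\zeta+y^{\beta+1}\xi$, where $s$ is small and complex, and $|\xi|\le2|\gamma|$. By \eqref{lip}, exactly $\mu$ of the numbers $(f_j(y,z)-\zeta')/y^\beta$ tend to $\gamma$ as $s\to0$, and the others tend to infinity. The mean $\Psi(s,\xi)$ of the first group is therefore holomorphic, with a removable singularity at $s=0$. It is real for real arguments, and $\Psi(0,\xi)\equiv\gamma$. By the contraction principle, the equation
$$
\xi(s)=\int_0^1\tau^\beta\,\Psi\big(\tau^{1/n}s,\xi(\tau^{1/n}s)\big)\,d\tau
$$
has a real holomorphic solution near $s=0$.

The reference series $\tilde\zeta=\zeta+y^{\beta+1}\xi$ satisfies $\tilde\zeta'=\zeta'+y^\beta\Psi$ and $\tilde\zeta=\zeta^++o(y^{\beta+1})$. So $\beta(\tilde\zeta)>b$, and $(\tilde\zeta,b)$ is again a minimal pair. Its $\mu$ series of order greater than $b$ have zero sum by construction, a contradiction.
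\end{proof}

\subsection{Proof of Theorem \ref{th:finite}}
Take $\zeta$ from Lemma~\ref{lem:inf}, and use Lemma~\ref{lem:dil} with $T=2$, $\delta=1$. Call a function flat if it is $O(y^n)$ for all $n$. The functions $I$ and $w$ are flat, and so is $H$ by \eqref{point}. Since $e'=O(1/y)$, the function $e$ is flat as well. Hence $G$ is flat along the extremal, and $a_G\ge1$ there. Each $c_j$ is either zero or much larger than $G$, so \eqref{vir} gives
\begin{equation}\label{loj}
|G|\le C_0x|G_x|.
\end{equation}

Inequality \eqref{energy} implies $yH'\le a_GH-D/3+C(|w|+y|H|)$. Put $Q=H+A|w|$ with a large constant $A$. Since $|w'|\le|H|+D$ and $a_G\ge1$, we get $yQ'\le C'|Q|$ for small $y$. If $Q(y_1)>0$, then $Q(y)\ge Q(y_1)(y/y_1)^{C'}$ for $y<y_1$, which contradicts flatness. Thus $Q\le0$, and for $A$ large enough
\begin{equation}\label{neg}
G\le-D-|w|.
\end{equation}

At a point of the trajectory where $f_x=0$ we have $G_x=O(w)$. There \eqref{loj} and \eqref{neg} give $D+|w|\le|G|\le Cx|w|$. As $x$ is small, $P=w=G=0$ at such a point. On the other hand, apply Rolle's theorem to $P\exp(-\int f_z\,dy)$. It shows that any component of $\{P>0\}$ lying between two zeros of $P$ contains a point where $f_x=0$. Hence $P\equiv0$ near $0$.

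Now \eqref{red} gives $f_x=0$ almost everywhere. So $z=\zeta(y)$ and $G(x(y\pm0),y)=0$. The real zeros of $G$ form finitely many ordered graphs of Puiseux series, and the nondecreasing function $x(y)$ can pass from one of them only to a higher one. Thus near $0$ it coincides with a single series. This series is positive and tends to $0$, so $x'(y)>0$ for small $y>0$. The trajectory therefore begins with a singular arc. \qed

\section{Optimality of lightlike trajectories}\label{sec:light}

Abnormal staircases can have arbitrarily many arcs in a small domain: in the first problem of \cite{Sa} they can oscillate about the Martinet plane. Optimality prevents this.

\begin{theorem}\label{th:stair}
Any point of $M$ has a neighbourhood in which optimal staircases have a bounded number of arcs.
\end{theorem}

\subsection{Polynomial problems in the plane}
Let $\bar F(x,y)$ be a nonzero polynomial, and let $\bar f=\int_0^x\bar F\,dx$. A monotone plane curve is called \emph{maximal} if each of its pieces maximizes $\int\bar f\,dy$ among monotone curves with the same endpoints.

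\begin{lemma}\label{lem:poly}
A maximal curve cannot consist of an infinite sequence of segments parallel alternately to the two axes.
\end{lemma}
\begin{proof}
Let $[x_-,x_+]\times\{y\}$ be a segment of such a curve lying between two other segments. Shifting this segment, or a part of it, in the $y$-direction, we get
\begin{equation}\label{seg}
\bar f(x,y)\le\bar f(x_-,y)=\bar f(x_+,y)\ \ \text{for }x\in[x_-,x_+],\qquad \bar f_y(x_+,y)\ge\bar f_y(x_-,y).
\end{equation}
The numbers $x_-,x_+,y$ strictly increase from one such segment to the next. After deleting finitely many segments, we have $\bar F(\cdot,y)\not\equiv0$ and $\bar F(x_+,\cdot)\not\equiv0$.

The triples $(x_-,x_+,y)$, $x_-<x_+$, with all these properties form a semialgebraic set with finite fibres over the $(x_+,y)$-plane. Split it into finitely many analytic graphs $x_-=\sigma(x_+,y)$ over cells. We can assume that $\bar F\neq0$ on the open cells, and that they lie between graphs of monotone (or infinite) functions. We can also assume that all three coordinates are monotone along the one-dimensional graphs. Some graph contains two of our segments.

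1) Let its cell be open. By \eqref{seg}, $\bar F(x_+,y)>0\ge\bar F(\sigma,y)$. Differentiating the equality in \eqref{seg}, we get $\bar F(\sigma,y)<0$, $\sigma_{x_+}<0$ and $\sigma_y\le0$. The two points of the cell are ordered in both coordinates. Since the boundary functions are monotone, these points can be joined in the cell by a monotone curve. So $x_-$ does not increase from the first segment to the second, a contradiction.

2) Let the graph be a curve. Then it is given by increasing functions $x_\pm=\xi_\pm(y)$. Take our segment $(x_-,x_+,y)$ on it. For $s$ slightly greater than $y$ we have $\xi_-(s)<x_+<\xi_+(s)$ and $\bar F(x_+,s)\ne0$. Thus $\bar f(x_+,s)<\bar f(\xi_-(s),s)$ by \eqref{seg}. So it is strictly better to follow $\xi_-$ for a short time and only then move to $x_+$. This contradicts maximality.
\end{proof}

\subsection{Rescaling}
Work in coordinates \eqref{coord}. Consider an optimal staircase near the origin with at least two arcs. Compare it with all trajectories that have the same initial point and the same final values of $x,y$. Its final value of $z$ is either the greatest or the least possible. Indeed, otherwise both a greater and a smaller value are attained by lifts of smooth graphs $x=\xi(y)$ with $\xi'>0$. A convex combination of these graphs then lifts to a timelike curve with the same endpoints as the staircase, whose length is zero.

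Suppose that Th.~\ref{th:stair} fails at the origin. Changing the sign of $z$ if necessary, we get staircases $\Gamma^j$ with at least $j$ arcs that shrink to the origin and maximize $z$. By the comparison theorem for $dz/dy=f$, all their pieces maximize $z$ as well.

A \emph{quantity} is a sequence indexed by $j$ and defined for large $j$. We omit the index $j$ and take limits along a fixed free ultrafilter. For positive quantities write $a\lesssim b$ if $\lim a/b<\infty$, and $a\ll b$ if $\lim a/b=0$. If $a\lesssim b\lesssim a$, we write $a\asymp b$ and say that $a,b$ have the same size. Sizes are totally ordered.

\begin{lemma}\label{lem:centre}
Let $s_n$ and $\ell_n>0$, $n\ge0$, be quantities with $|s_{n+1}-s_n|\lesssim\max(\ell_n,\ell_{n+1})$. After deleting finitely many terms, one of the following cases holds:
\begin{itemize}
\item[$(\uparrow)$] no $\ell_n$ has the largest size;
\item[$(=)$] infinitely many $\ell_n$ have the largest size;
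\item[$(\downarrow)$] every tail $(\ell_i)_{i\ge n}$ has a term $\bar\ell_n$ of the largest size, and only finitely many such terms.
\end{itemize}
Put $s_*=s_0$ in the first two cases. In the third case there is an index $\nu=\nu(j)\to\infty$ such that $s_*=s_\nu$ satisfies $|s_n-s_*|\lesssim\bar\ell_n$ for all $n$. In each case $|s_n-s_*|\lesssim\ell_n$ for infinitely many $n$.
\end{lemma}
\begin{proof}
The three cases are exhaustive. In the first two, take those $n$ for which $\ell_i\lesssim\ell_n$ for all $i\le n$. In the third, choose for each $n$ an index $n'$ beyond all terms of the size of $\bar\ell_n$. Each inequality $|s_i-s_{n'}|\le\bar\ell_n$, $i\ge n'$, holds on a set of the ultrafilter. Let $\nu(j)\le j$ be the largest number such that $s_0,\dots,s_\nu$ are defined at $j$ and all these inequalities with $i\le\nu$ hold at $j$. Then $\nu\to\infty$, and the estimate follows. Finally, take those $n$ for which $\ell_n\asymp\bar\ell_n$.
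\end{proof}

Let $q_n=(x_n,y_n,z_n)$ be the $n$-th vertex of $\Gamma^j$. Apply Lemma~\ref{lem:centre} to the successive distinct values of $x_n$, with their increments as $\ell_n$. This gives a centre $x_*$ and a \emph{type} $\uparrow$, $=$ or $\downarrow$ of the coordinate $x$. Do the same for $y$. Put
$$a_n=|x_n-x_*|,\qquad b_n=|y_n-y_*|,$$
and delete finitely many vertices. For type $\uparrow$ (resp.\ $\downarrow$) the size of $a_n$ is nondecreasing (resp.\ nonincreasing) and changes infinitely often. For type $=$ it is constant, and infinitely many $x$-increments have this size. The same holds for $b_n$.

Translate $(x_*,y_*)$ to $(0,0)$, and change $z$ as in \eqref{coord} so that again $f(0,y,z)\equiv0$. The new function $F=f_x$ depends analytically on the parameters $x_*,y_*$, which tend to $0$. Apply (B) with $\tau=(x_*,y_*,z)$. Not all $c_{kl}(0)$ vanish, and for $a,b,z\to0$
$$
m(a,b,z):=\max_{|x|\le a,\ |y|\le b}|F(x,y,z)|\asymp\max_{k,l}|c_{kl}|\,a^kb^l>0.
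$$
The function $m$ is Lipschitz in $z$, and it keeps its size when $a,b$ are multiplied by constants. Put $m_n=m(a_n,b_n,z_n)$ and $v_n=a_nb_nm_n\ll m_n$.

Consider the lift of a monotone curve in a box $|x|\le Ca_n$, $|y|\le Cb_n$. In this box $|f|\lesssim a_n(m_n+|z-z_n|)$. By Gronwall's inequality, if $|z-z_n|\lesssim v_n$ at one point of the lift, then this holds along all of it. There are two consequences.

(i) For adjacent vertices, $|z_{n+1}-z_n|\lesssim\max(v_n,v_{n+1})$. The size of $v_n$ rises, stays or falls together with that of $a_nb_n$.

(ii) Let $|z_n-z_*|\lesssim v_n$ for some quantity $z_*$. Then $F(a_nx,b_ny,z_*)/m_n$ tends to a nonzero polynomial $\bar F$. Its monomials are those for which $|c_{kl}(x_*,y_*,z_*)|a_n^kb_n^l$ has the largest size. Along the lifts just considered, the increments of $z/v_n$ tend to $\int\bar f\,dy$. Hence the projections of $\Gamma^j$, rescaled by $a_n$ and $b_n$, tend to a \emph{maximal} curve $\bar\Gamma$. Indeed, a better competitor for a piece of $\bar\Gamma$ would give, after a small diagonal affine correction of its endpoints, a better competitor for a piece of $\Gamma^j$.

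\subsection{Proof of Theorem \ref{th:stair}}
An arc along which the size of $a_n$ (resp.\ $b_n$) changes is called an $x$-jump (resp.\ a $y$-jump). A \emph{stage} is the finite group of vertices between two successive jumps.

a) \emph{Both coordinates have type $=$.} Apply (ii) with $z_*=z_n$ for one $n$. The curve $\bar\Gamma$ contains an infinite sequence of alternating segments, contrary to Lemma~\ref{lem:poly}.

\medskip
In the other cases we mark infinitely many stages.
\begin{itemize}
\item If exactly one coordinate has type $=$, mark the stages that contain an increment of this coordinate of the largest size.
\item If neither has type $=$ and $x$ has type $\uparrow$, mark the stages entered by an $x$-jump and left by a $y$-jump.
\item If neither has type $=$ and $x$ has type $\downarrow$, mark the stages entered by a $y$-jump and left by an $x$-jump.
\end{itemize}
By (i), either the size of $v_n$ is monotone, or the marked stages are exactly its local maxima. So between two successive marked stages $z$ changes by $O(\max(v,v'))$, where $v,v'$ correspond to these stages. Lemma~\ref{lem:centre} gives a single $z_*$ with which (ii) applies to infinitely many marked stages. Keep infinitely many of them for which $\bar F$ has the same set $\mathcal I$ of monomials. If two of these stages have scales $(a,b)$ and $(a',b')$, then
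\begin{equation}\label{ratio}
(a'/a)^{k-k'}(b'/b)^{l-l'}\asymp1\qquad\text{for }(k,l),(k',l')\in\mathcal I.
\end{equation}

b) \emph{Exactly one coordinate has type $=$.} Let it be $x$, and use the same scale $a$ at all stages. By \eqref{ratio}, $l$ is constant on $\mathcal I$. So $\bar F$ is a nonzero multiple of $R(x)y^l$, with the same polynomial $R$ at all these stages. Each $\bar\Gamma$ contains a segment $[x_-,x_+]\times\{y\}$, $y\ne0$, between two segments parallel to the $y$-axis. By the equality in \eqref{seg}, $R$ has a zero in $(x_-,x_+)$. These intervals are disjoint for different stages, a contradiction.

If $y$ has type $=$, the argument is the same. Now $\bar F$ is a multiple of $x^kR(y)$, and a shift in the $x$-direction shows that $\int\bar F\,dy=0$ along a segment of $\bar\Gamma$ with $x\ne0$.

c) \emph{Neither coordinate has type $=$.} Both $\log(a'/a)$ and $\log(b'/b)$ tend to $\pm\infty$. By \eqref{ratio}, $k+\kappa l$ is constant on $\mathcal I$ for some $\kappa\neq0$. Here $\kappa>0$ if the two types agree, and $\kappa<0$ otherwise. Thus $\bar f$ is homogeneous under the dilations $\delta_\tau(x,y)=(\tau x,\tau^\kappa y)$, and they preserve maximal curves.

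Let $x$ have type $\uparrow$, and take one of our stages other than the first. The curve $\bar\Gamma$ runs along the $y$-axis to a point $(0,\bar y)$, $\bar y\neq0$, and then moves in the $x$-direction. After finitely many corners it runs along a line $x=\bar x>0$. Along $\bar\Gamma$ the coordinate $y$ covers $(0,+\infty)$ if $\kappa>0$, and $(-\infty,0)$ if $\kappa<0$.

For all large $\tau$, both $\bar\Gamma$ and $\delta_\tau\bar\Gamma$ pass through $(0,\bar y)$ and $(\bar x,\tau^\kappa\bar y)$. Between these points $\delta_\tau\bar\Gamma$ consists of a piece of the $y$-axis and a segment with constant $y$, so $\int\bar f\,dy=0$ along it. Both curves are maximal, so the integral along $\bar\Gamma$ vanishes too. Differentiation in $\tau$ gives $\bar f(\bar x,\cdot)\equiv0$. By homogeneity $\bar f\equiv0$, a contradiction.

If $x$ has type $\downarrow$, the same argument applies after reversing $\bar\Gamma$ and changing the signs of $x$ and $y$. \qed

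\section{Optimal trajectories, attainable set and distance}\label{sec:att}

In this section $q_0$ is fixed and condition (C) is assumed. Abnormal extremals are regarded as curves in $S^*M$.

\subsection{Branching of abnormal extremals}
An abnormal extremal may leave a singular arc at any point and reach another one. We show that this process closes up after finitely many steps.

\begin{proposition}\label{prop:graph}
Let $K\ni q_0$ be a compact subanalytic set, and let $N\ge1$. Consider the abnormal trajectories from $q_0$ that stay in $K$ and contain no staircase with more than $N$ arcs. Then:
\begin{itemize}
\item[$(1)$] their singular arcs lie in one compact subanalytic set of dimension at most one;
\item[$(2)$] their endpoints lie in one compact subanalytic subset of $J^+(q_0)$ of dimension at most two;
\item[$(3)$] they are concatenations of a bounded number of arcs.
\end{itemize}
\end{proposition}
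\begin{proof}
All sets and curves below lie over $K\cap J^+(q_0)$. By (C), all durations have a common bound. Call a compact subanalytic set $Y\subset S^*M$ \emph{isotropic} if the Liouville form $\vartheta$ vanishes along every smooth subanalytic arc in $Y$. The projection of such a set has dimension at most two. Otherwise $Y$ would contain a smooth section over an open set, and $\vartheta$ does not vanish on a section.

a) Let $Y$ be isotropic. Denote by $\St(Y)\supset Y$ the set of endpoints of abnormal extremals that start in $Y$ and project to staircases with at most $N$ arcs. We show that $\St(Y)$ is isotropic. It is a finite union of images of the maps
$$
(\lambda,t_1,\dots,t_n)\mapsto e^{t_n\vec h_{i_n}}\circ\dots\circ e^{t_1\vec h_{i_1}}(\lambda),\qquad n\le N.
$$
Each map is restricted to the set where $\lambda\in Y$, $t_j\ge0$, the curve stays over $K$ and in $\{h_1,h_2\le0\}$, and $h_{i_j}=0$ on its $j$-th piece. This set is compact and subanalytic. The pullback of $\vartheta$ is $\vartheta+\sum h_{i_j}dt_j$, and it vanishes on this set. Subanalytic arcs in the image lift piecewise, which proves the claim.

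b) Let $Y\subset\tS$ be isotropic. Denote by $\Si(Y)$ the union of all nonconstant abnormal extremals in $\tS$ that start in $Y$. Arcs in $Y$ project to horizontal arcs, and $\Delta$ has no integral surfaces. So the projection of $Y$ is a finite union of points and horizontal arcs of finite length in $\Sigma$. By (A), $Y\cup\Si(Y)$ lies in a compact subanalytic subset of $\tS$ over $K$ of dimension at most one.

Regard this subset as a finite graph. Subdivide it so that each open edge is analytic, has constant causal type, and is contained in $Y$ or disjoint from $Y$. An extremal in the graph runs along nonspacelike edges in the future direction. Hence $\Si(Y)$ is a finite union of closed nonspacelike edges, and it is isotropic. Moreover, $\Si(Y)=\Si(\mathcal V)$, where $\mathcal V$ is the \emph{finite} set of vertices in $Y$.

c) Put $L_0=S^*_{q_0}M$ and $L_{n+1}=\Si(\St(L_n)\cap\tS)$. Then $L_1\subset L_2\subset\cdots$, and $L_n=\Si(\mathcal V_n)$ with finite sets $\mathcal V_n\subset\St(L_{n-1})\cap\tS$. Suppose that this sequence does not stabilize. For $n\ge2$ call $p\in\mathcal V_n$ \emph{new} if $\Si(p)\not\subset L_{n-1}$. New points exist for each $n\ge2$.

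Let $p\in\mathcal V_{n+1}$ be new, $n\ge2$. It is reached by an extremal staircase from a point $\lambda\in\Si(p')$, $p'\in\mathcal V_n$. We have $\lambda\notin L_{n-1}$, since otherwise $\Si(p)\subset L_n$. Thus $p'$ is new. The staircase does not lie in $\tS$, since otherwise $\Si(p)\subset\Si(p')\subset L_n$.

By K\"onig's lemma there is an infinite chain of new points, each obtained in this way from the previous one. Concatenation gives an abnormal extremal that leaves $\tS$ and returns to it infinitely many times. Its duration is finite, so it extends to a compact interval. By Th.~\ref{th:finite}, it consists of finitely many arcs. Over a singular arc it lies in $\tS$. Over a lightlike arc it is analytic up to the endpoints, so it lies in $\tS$ or meets $\tS$ finitely many times. This is a contradiction.

Thus $L=\bigcup_{n\ge1}L_n$ is a finite graph. By Th.~\ref{th:finite} and induction on the number of arcs, lifts of all singular arcs of our trajectories lie in $L$. Their endpoints lie in the projection of $\St(L_0\cup L)$. This proves (1) and (2).

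d) For (3) it suffices to bound the number of maximal time intervals on which one of our extremals runs along a given timelike edge of $L$. Between two successive intervals, the extremal leaves the edge at an interior point $p$ along a lightlike arc. It returns at a later point $p'$ of the edge, since there are no closed trajectories. Call $[p,p']$ a gap. The gaps of one extremal are disjoint.

Suppose that their number is unbounded. By compactness, the closed edge has a point $p_\infty$ each neighbourhood of which contains two disjoint gaps, hence a gap that misses $p_\infty$. So there is a sequence of disjoint gaps, possibly of different extremals, that converges monotonically to $p_\infty$. Replace each of them by the corresponding piece of an extremal. By (C), applied to finitely many replacements, the total duration is finite. We get an abnormal trajectory with infinitely many changes of causal type, contrary to Th.~\ref{th:finite}.
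\end{proof}

Let $N$ and $K$ grow. Together with Th.~\ref{th:finite}, this gives the Sard property.

\begin{corollary}
Under condition {\rm(C)}, the endpoints of all abnormal trajectories from $q_0$ form a set of Hausdorff dimension at most two.
\end{corollary}

\subsection{Optimal trajectories and attainable set}

\begin{theorem}\label{th:opt}
Let $q_0$ satisfy condition {\rm(C)}.
\begin{itemize}
\item[$(1)$] For any compact $K\subset M$, the abnormal optimal trajectories from $q_0$ to $K$ are concatenations of a bounded number of arcs. Their singular arcs lie in one compact subanalytic set of dimension at most one.
\item[$(2)$] There is a closed subanalytic set $Z\subset J^+(q_0)$, $\dim Z\le2$, that contains the endpoints of all abnormal optimal trajectories from $q_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Trajectories from $q_0$ to $K$ lie in a compact subanalytic set and have bounded durations. So they split into a bounded number of pieces, each lying in one of finitely many neighbourhoods given by Th.~\ref{th:stair}. Pieces of optimal trajectories are optimal. Hence the staircases contained in them have a bounded number of arcs, and Propos.~\ref{prop:graph} applies. This gives (1), and also a compact subanalytic set $Z_K\subset J^+(q_0)$, $\dim Z_K\le2$, that contains the endpoints. For (2), take a locally finite cover of $M$ by compact subanalytic sets $K_i$, and put $Z=\bigcup(Z_{K_i}\cap K_i)$.
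\end{proof}

\begin{theorem}\label{th:att}
Under condition {\rm(C)}, the attainable set $J^+(q_0)$ is a closed subanalytic subset of $M$.
\end{theorem}
\begin{proof}
A point of $\partial J^+(q_0)$ is reached by an optimal trajectory, and this trajectory is abnormal. So $\partial J^+(q_0)\subset Z\subset J^+(q_0)$. Hence $J^+(q_0)$ is the union of $Z$ and of some connected components of $M\setminus Z$. These components are subanalytic and form a locally finite family.
\end{proof}

\subsection{Sub-Lorentzian distance}
Once $Z$ is available, we can adapt A.~Agrachev's compactness argument from sub-Riemannian geometry \cite{Ag}.

\begin{theorem}\label{th:dist}
Under condition {\rm(C)}, the distance $d$ is continuous and subanalytic on $M\setminus Z$. In particular, it is real-analytic on an open set of full measure, and the spheres $\{d=R\}$, $R>0$, are subanalytic near each point outside $Z$.
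\end{theorem}
\begin{proof}
Outside the closed set $J^+(q_0)$ we have $d=0$. Let $q\in J^+(q_0)\setminus Z$. An optimal trajectory to $q$ is not abnormal. So it is normal, timelike, and not contained in $\Sigma$. Thus the endpoint mapping of $\Delta$ is a submersion at it. Points near $q$ are then reached by timelike curves of nearly the same length. Hence $d$ is lower semicontinuous at $q$, and therefore continuous.

We claim that normal lifts of optimal trajectories to points near $q$ are uniformly bounded. Otherwise take $q_n\to q$ and lifts $\lambda^n$ with $|\lambda^n(0)|\to\infty$. Along a subsequence the controls converge weakly. By continuity of $d$, the limit trajectory is optimal. The curves $\lambda^n/|\lambda^n(0)|$ converge uniformly to a nonzero lift of it with $h_1,h_2\le0$ and
$$
\int(u_1h_1+u_2h_2)\,dt=-\lim\frac{d(q_n)}{|\lambda^n(0)|}=0.
$$
This lift is abnormal, contrary to $q\notin Z$.

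So there are a compact subanalytic set $\mathcal K\subset T^*M$ and a number $T$ with the following property. For $q'$ near $q$, the value $d(q')$ is the greatest $t\le T$ for which some arclength parametrized normal extremal starts over $q_0$, stays in $\mathcal K$ on $[0,t]$, and ends over $q'$. The normal flow is analytic, so this function of $q'$ is subanalytic.
\end{proof}

\section{Examples}\label{sec:ex}

In the examples below $X_2=\partial_x$, and the trajectories are parametrized by $y$, so that $|x'|\le1$. All three distributions are bracket generating, and condition (C) holds at every point.

\medskip
1) \emph{A smooth metric on the Martinet distribution.} Let $\mathcal C\subset[0,1]$ be any closed set. Choose a smooth function $r$ with $0\le r'\le1$ and $\{r'=1\}=\mathcal C$, and put
$$X_1=\partial_y+(x-r(y))^2\partial_z.$$
Since $z'=(x-r)^2$, the curve $x=r(y)$, $z=0$, $y\in[0,1]$, is the only trajectory between its endpoints. So it is optimal. It is lightlike exactly on $\mathcal C$. Thus Th.~\ref{th:finite} and Cor.~\ref{cor:finite} fail for smooth structures.

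\medskip
2) \emph{Infinitely many corners in dimension four.} On $\R^4_{x,y,w,z}$ put
$$X_1=\partial_y+x\partial_w+w^2\partial_z.$$
Minimization of $z$ is Fuller's problem. Its solution from $(w,x)=(1,0)$ reaches $(0,0)$ in finite time after infinitely many switchings \cite{ZB}. By strict convexity of $\int w^2dy$, it is the only trajectory between its endpoints in $\R^4$. So it is a longest curve with infinitely many corners.

\medskip
3) \emph{A non-subanalytic attainable set in dimension four} (cf.\ \cite{LS} for examples in control theory). Let $\alpha>2$ be irrational, and put
$$X_1=\partial_y+x\partial_w+(xy-\alpha w)^2\partial_z.$$
The curve $w=|y|^\alpha/(\alpha(\alpha-1))$, $x=w'$, $z=0$, $y\in[-1,0]$, is a trajectory. Let $q_0$ be its initial point. A trajectory with $z\equiv0$ satisfies $yw'=\alpha w$. So $J^+(q_0)\cap\{z=0,\ y\le0\}$ is exactly this curve, which is not subanalytic at the origin.

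\section{Conclusion}\label{sec:concl}

The following features of the flat Martinet problems \cite{Sa} persist for any analytic bracket-generating structure of rank two in dimension three, under condition (C):
\begin{itemize}
\item optimal trajectories from $q_0$ have a locally bounded number of corners and of changes of causal type;
\item their timelike abnormal parts, for endpoints in a compact set, lie on finitely many curves;
\item the attainable set is locally described by finitely many analytic strata;
\item the distance can be discontinuous only on a subanalytic set $Z$ of dimension at most two.
\end{itemize}
The bounds obtained are not effective, and the bound of Th.~\ref{th:opt} is proved for a fixed initial point. We make no claim about subanalyticity of the distance or of the spheres at points of $Z$. In particular, the question of \cite{Sa} about the boundary of the flat sphere is not treated here.

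\begin{thebibliography}{99}

\bibitem{Ag} A.~Agrachev, Compactness for sub-Riemannian length-minimizers and subanalyticity, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 56 (1998), no.~4, 1--12.

\bibitem{AS} A.~Agrachev, Yu.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{BFPR} A.~Belotto da Silva, A.~Figalli, A.~Parusi\'nski, L.~Rifford, Strong Sard conjecture and regularity of singular minimizing geodesics for analytic sub-Riemannian structures in dimension 3, \emph{Invent. Math.} 229 (2022), 395--448; arXiv:1810.03347.

\bibitem{BM} E.~Bierstone, P.~Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES} 67 (1988), 5--42.

\bibitem{BS} F.~Boarotto, M.~Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 36 (2019); arXiv:1705.10055.

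\bibitem{DD} J.~Denef, L.~van den Dries, $p$-adic and real subanalytic sets, \emph{Ann. of Math.} 128 (1988), 79--138.

\bibitem{G1} M.~Grochowski, Reachable sets for contact sub-Lorentzian structures on $\R^3$. Application to control affine systems on $\R^3$ with a scalar input, \emph{J. Math. Sci.} 177 (2011), 383--394.

\bibitem{G2} M.~Grochowski, The structure of reachable sets for affine control systems induced by generalized Martinet sub-Lorentzian metrics, \emph{ESAIM Control Optim. Calc. Var.} 18 (2012), 1150--1177.

\bibitem{G3} M.~Grochowski, The structure of reachable sets and geometric optimality of singular trajectories for certain affine control systems in $\R^3$. The sub-Lorentzian approach, \emph{J. Dyn. Control Syst.} 20 (2014), doi:10.1007/s10883-013-9202-7.

\bibitem{KS} A.~Krener, H.~Sch\"attler, The structure of small-time reachable sets in low dimensions, \emph{SIAM J. Control Optim.} 27 (1989), 120--147.

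\bibitem{LS} S.~\L ojasiewicz, Jr., H.~Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, \emph{SIAM J. Control Optim.} 23 (1985), 584--598.

\bibitem{Sa} Yu.~L.~Sachkov, Flat sub-Lorentzian structures on Martinet distribution, arXiv:2407.04341.

\bibitem{Su} H.~Sussmann, The structure of time-optimal trajectories for single-input systems in the plane: the general real analytic case, \emph{SIAM J. Control Optim.} 25 (1987), 868--904.

\bibitem{ZB} M.~Zelikin, V.~Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}
\end{document}
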